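\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\hS}{\widehat S}
\newcommand{\hth}{\widehat\theta}
\newcommand{\y}{\widetilde y}
\newcommand{\Risk}{\mathcal{R}}

\begin{document}
\begin{center}
{\Large\bf Matching SLOPE - selection of groups of unequal sizes\\ without weights}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Group SLOPE (gSLOPE, \cite{gSLOPE}) penalizes the group $i$ standing in position $r$ by the product $w_i\lambda_r$ of a weight and a tuning parameter. For groups of different sizes the Benjamini-Hochberg (BH) thresholds do not factorize in this way. We ask which convex penalty is best when the product form is not imposed. The answer is a norm defined by an optimal matching of groups to positions, and we call the resulting method matching SLOPE (mSLOPE). For orthogonal groups of arbitrary sizes, mSLOPE controls the group false discovery rate (gFDR) with every group held to its own exact thresholds. Among all convex penalties whose discoveries are always BH discoveries, it selects the largest set for every realization of the data. In particular, it dominates the provably valid version of gSLOPE under every choice of weights. It adapts to the number and the sizes of the relevant groups, and asymptotically attains the minimax risk among convex penalties when no group size is rare. We also show that no weights can replace the matching. With $m$ groups of sizes at most $L$, the best tuned gSLOPE loses in the worst case a factor of exact order $\sqrt{\min\{L,\log m\}}$ in risk. When this factor diverges, every gSLOPE controlling gFDR can have trivial power against signals for which the power of mSLOPE tends to one. Finally, we extend gFDR control to an unknown noise level, and the error bound to independent Gaussian groups.
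\end{abstract}

\section{Introduction}

We work with a linear regression model whose predictors come in $m$ groups,
\begin{equation}\label{model}
y=X\beta+z=\sum_{i=1}^mX_{I_i}\beta_{I_i}+z,\qquad z\sim\mathcal N(0,\sigma^2\mathbf I_n).
\end{equation}
The size of the group $i$ is measured by the rank $l_i\ge1$ of $X_{I_i}$, and the group is relevant if $X_{I_i}\beta_{I_i}\ne0$. The task is to find the relevant groups and to estimate their contributions. Sizes are seldom equal in practice: factors have different numbers of levels, and genes contain different numbers of markers.

The group LASSO \cite{YL} deals with this by giving each group its own penalty level. Levels of order $\sqrt{l_i+\log m}$ lead to a squared error of order $l_i+\log m$ per relevant group \cite{LPTG}, but they do not relax when many groups are relevant. For single predictors such a relaxation is provided by SLOPE \cite{SLOPE1,SLOPE2}, which multiplies the $r$th largest absolute coefficient by the $r$th threshold of the Benjamini-Hochberg procedure (BH, \cite{BH}). This turns a testing rule into a convex criterion defined for every design. SLOPE controls the false discovery rate under orthogonal designs and is adaptively minimax \cite{SC,BLT}.

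Brzyski, Gossmann, Su and Bogdan \cite{gSLOPE} combined the two ideas. Their group SLOPE (gSLOPE) sorts the weighted effects $w_i\|X_{I_i}b_{I_i}\|$ and multiplies the $r$th largest by $\lambda_r$. Write $Q_l(u)$ for the upper $u$-quantile of the $\chi_l$ distribution. To imitate BH at level $q$ one would need
\begin{equation}\label{wish}
w_i\lambda_r=Q_{l_i}(qr/m)\qquad\text{for all }i,r,
\end{equation}
which in general has no solution. It is proved in \cite{gSLOPE} that the sequence $\lambda_r^{max}=\max_iQ_{l_i}(qr/m)/w_i$ controls the group false discovery rate (gFDR) for orthogonal groups. The same article observes that this sequence is conservative, suggests an averaged sequence $\lambda^{mean}$ on the basis of simulations, and proves minimaxity for bounded ranks. Later work on bi-level selection \cite{FE1}, on other error rates \cite{Zhang} and on Bayesian tuning \cite{FE2} keeps the same form of the group penalty.

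This raises the question of whether the product form is needed at all, and of what it costs. We answer both parts. We take the whole matrix on the right side of \eqref{wish} as the tuning parameter, and replace sorting by an optimal matching of groups to positions. The penalty remains a norm. We prove that it controls gFDR for orthogonal groups of any sizes (Theorem \ref{thm:fdr}), and that its selected set contains that of every convex penalty which stays within the BH discoveries (Theorem \ref{thm:max}). The second statement appears to be new even for the ordinary SLOPE. We then bound the risk for arbitrary ranks and show that no convex penalty improves the constant (Theorems \ref{thm:risk} and \ref{thm:minimax}). In contrast, gSLOPE loses an unbounded factor in risk, and may lose all nontrivial power, however $w$ and $\lambda$ are chosen (Theorems \ref{thm:price} and \ref{thm:power}).

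\section{Matching SLOPE}

\subsection{Formulation of the optimization problem}

We use the standardization of \cite{gSLOPE}. Write $X_{I_i}=U_iC_i$, where $U_i$ has $l_i$ orthonormal columns. Put $U=[U_1,\ldots,U_m]$, $\theta_i=C_i\beta_{I_i}$ and $\widetilde p=\sum_il_i$, so that $X\beta=U\theta$. Vectors $b\in\R^{\widetilde p}$ are divided into blocks $b_i\in\R^{l_i}$, and $b_A$ is obtained from $b$ by setting the blocks outside $A$ to zero. The norm $\|\cdot\|$ is Euclidean, and $[k]=\{1,\ldots,k\}$. The set of relevant groups is $S=\{i:\theta_i\neq0\}$, with $k=|S|$ and $m_0=m-k$. The level $q\in(0,1)$ is fixed, and $C_q$ denotes constants depending only on $q$.

\begin{definition}
A nonnegative $m\times m$ matrix $\Lambda$ is admissible if each column either equals the preceding one or is smaller than it in every entry. For such a matrix let
\begin{equation}\label{J}
J_\Lambda(b):=\max_\pi\sum_{i=1}^m\Lambda_{i,\pi(i)}\|b_i\|,
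\end{equation}
where $\pi$ runs over the permutations of $[m]$. The matching SLOPE (mSLOPE) estimate is
\begin{equation}\label{mSLOPE}
\hth\in\operatorname*{arg\,min}_b\Big\{\tfrac12\|y-Ub\|^2+\sigma J_\Lambda(b)\Big\}.
\end{equation}
It selects the set $\hS:=\{i:\hth_i\ne0\}$, whose size is denoted by $R$.
\end{definition}

As a maximum of seminorms, $J_\Lambda$ is convex, and it is a norm when the first column of $\Lambda$ is positive. Take positive weights $w_i$ and $\lambda_1\ge\dots\ge\lambda_m\geq0$. The matrix $\Lambda_{ir}=w_i\lambda_r$ is admissible and, by the rearrangement inequality, gives exactly gSLOPE. Unless stated otherwise, mSLOPE will refer to the matrix
\begin{equation}
\Lambda^q_{ir}:=Q_{l_i}(qr/m),
\end{equation}
which leaves nothing to be chosen except $q$.

\subsection{The proximal operator}

For a closed proper convex function $h$, let $\prox_h(x)$ be the minimizer of $\frac12\|x-b\|^2+h(b)$, and put $T_i=\|x_i\|$. By linear programming duality for the assignment problem, the blocks of $\prox_{J_\Lambda}(x)$ are $c_ix_i/T_i$ (zero if $T_i=0$), where $c$ solves
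\[
\min_{c\ge0,\,u,\,v}\ \tfrac12\|T-c\|^2+\sum_iu_i+\sum_rv_r\qquad\text{subject to}\quad u_i+v_r\ge\Lambda_{ir}c_i\ \text{ for all }i,r.
\]
This is a convex quadratic program in $3m$ variables. It is solvable in polynomial time, so proximal gradient methods apply to \eqref{mSLOPE}.

The analyses in \cite{SLOPE1,gSLOPE} describe the support through partial sums of sorted statistics. For a general $\Lambda$ the optimal matching is not obtained by sorting, and we need another description. For $A\subset[m]$ let $\Pi_A$ be the set of bijections from $A^c$ onto $\{|A|+1,\ldots,m\}$. We say that $A$ \emph{covers} $T$ if there is a random $\pi\in\Pi_A$ such that
\begin{equation}\label{cover}
T_i\le\E_\pi\Lambda_{i,\pi(i)}\qquad\text{for all }i\notin A.
\end{equation}
In words, the groups outside $A$ can share the last positions so that none exceeds its average threshold. The following lemma is proved in Appendix \ref{app:support}.

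\begin{lemma}\label{lem:support}
Let $\Lambda$ be admissible, and let $\hth=\prox_{J_\Lambda}(x)$ have the support $\hS$ of size $R$.
\begin{itemize}
\item[(i)] There is a random permutation $\pi$, each value of which attains $J_\Lambda(\hth)$ and maps $\hS$ onto $[R]$, such that $\hth_i=(1-\gamma_i/T_i)_+x_i$ with $\gamma_i=\E_\pi\Lambda_{i,\pi(i)}$. In particular, $T_i>\Lambda_{i,R}$ for $i\in\hS$, and $T_i\le\Lambda_{i,R+1}$ for $i\notin\hS$.
\item[(ii)] The set $\hS$ covers $T$ and is contained in every set which covers $T$.
\item[(iii)] The set $\hS$ depends only on $T$, and can only grow when coordinates of $T$ increase.
\end{itemize}
\end{lemma}

\subsection{Control of gFDR for orthogonal groups}

As in \cite{gSLOPE}, we put $gFDR:=\E\big[|\hS\setminus S|/\max\{R,1\}\big]$. Until Subsection \ref{sec:ext} we assume that $X_{I_i}^{\mathsf T}X_{I_j}=0$ for $i\ne j$ and, without loss of generality, that $\sigma=1$. Then
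\[
\y:=U^{\mathsf T}y=\theta+\xi,\qquad \xi\sim\mathcal N(0,\mathbf I_{\widetilde p}),\qquad \hth=\prox_{J_\Lambda}(\y).
\]
The p-value $p_i$ of the group $i$ is defined by $Q_{l_i}(p_i)=T_i=\|\y_i\|$. BH selects the set $S^{BH}$ of the groups with the $r$ smallest p-values, where $r$ is the largest index with $p_{(r)}<qr/m$, or zero if there is none. Its step-down version, $S^{SD}$, stops before the first index at which this inequality fails.

\begin{theorem}[gFDR control for arbitrary group sizes]\label{thm:fdr}
For all ranks $l_1,\ldots,l_m$, mSLOPE satisfies
\[
\hS=\{i:p_i<qR/m\}\qquad\text{and}\qquad S^{SD}\subset\hS\subset S^{BH}.
\]
Moreover, for every $\beta$ and every $r\in[m]$,
\begin{equation}\label{fdr}
q\frac{m_0}m\,\P(R\ge r)-2\sqrt{q/r}\ \le\ gFDR\ \le\ q\frac{m_0}m.
\end{equation}
The upper bound also holds for every admissible $\Lambda$ with $\Lambda\ge\Lambda^q$ entrywise.
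\end{theorem}

\begin{proof}
By Lemma \ref{lem:support}(i), the selected groups have $p_i<qR/m$ and the other groups have $p_i\ge q(R+1)/m$. This gives the formula for $\hS$ and both inclusions.

For the upper bound we use the argument of Blanchard and Roquain \cite{BR}. Let $\Lambda\geq\Lambda^q$, so that selected groups still have $p_i<qR/m$. Fix $i\notin S$ and condition on all $T_j$ with $j\ne i$. Then $p_i$ is uniform, and $R=R(p_i)$ is nonincreasing by Lemma \ref{lem:support}(iii). Let $D$ be the set of values of $p_i$ for which $i$ is selected. If $D$ is nonempty, let $u_0\in D$ attain the smallest value $r_0$ of $R$ on $D$. A point $u\in D$ either satisfies $u\le u_0$ or has $R(u)=r_0$. In both cases $u<qr_0/m$. Hence the conditional expectation of $\mathbf 1\{i\in\hS\}/\max\{R,1\}$ is at most $(qr_0/m)/r_0=q/m$. Summing over $i\notin S$ gives the bound.

For the lower bound let $V_s=|\{i\notin S:p_i<qs/m\}|$. The sequence $V_s/s$, $s=m,m-1,\ldots,1$, is a martingale (see \cite{STS}). Its mean is $qm_0/m$, and $\operatorname{Var}(V_s/s)\le q/s$. Doob's $L^2$ inequality yields $\E\max_{s\ge r}|V_s/s-qm_0/m|\le2\sqrt{q/r}$. On the event $R\ge r$ the false discovery proportion equals $V_R/R$, and the claim follows.
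\end{proof}

Thus the level $qm_0/m$ is asymptotically exhausted whenever the number of discoveries diverges. For the ordinary SLOPE the two inclusions were proved in \cite{SLOPE1}.

\subsection{Comparison with all convex penalties}

The next result explains why \eqref{J} is the right generalization. The competing penalty need not be homogeneous or have any symmetry.

\begin{theorem}[Maximality]\label{thm:max}
Let $h:\R^{\widetilde p}\to(-\infty,\infty]$ be closed, proper and convex, and let $\hS_h(x)$ be the set of nonzero blocks of $\prox_h(x)$. Suppose that $\hS_h(x)\subset S^{BH}(x)$ for all $x$. Then
\[
\hS_h(x)\subset\hS(x)\quad\text{for all }x,\qquad\text{and}\qquad h(b)-h(0)\ge J_{\Lambda^q}(b)\quad\text{for all }b.
\]
\end{theorem}

\begin{proof}
We first note a property of BH. For $A\subset[m]$ and $\pi\in\Pi_A$,
\begin{equation}\label{box}
\|x_i\|\le\Lambda^q_{i,\pi(i)}\ \text{ for all }i\notin A\quad\Longrightarrow\quad S^{BH}(x)\subset A.
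\end{equation}
Indeed, the assumption says that $p_i\ge q\pi(i)/m$ outside $A$. If BH selects $r$ groups, then every selected $i\notin A$ has $|A|<\pi(i)<r$. If such an $i$ existed, the number of selected groups would be at most $|A|+(r-1-|A|)<r$.

Now fix $x$ and put $A=\hS(x)$. By Lemma \ref{lem:support}(ii) there is a random $\pi\in\Pi_A$ satisfying \eqref{cover}. Let $\gamma_i=\E_\pi\Lambda^q_{i,\pi(i)}>0$ and define
\[
x^\pi_i:=x_i\quad(i\in A),\qquad x^\pi_i:=\frac{\Lambda^q_{i,\pi(i)}}{\gamma_i}\,x_i\quad(i\notin A).
\]
Then $\E_\pi x^\pi=x$. By \eqref{cover} and \eqref{box}, each $\prox_h(x^\pi)$ is supported in $A$. It therefore minimizes $\frac12\|x_A-b\|^2+h(b)$ over the vectors $b$ supported in $A$. This strictly convex problem does not involve $\pi$, so all the vectors $\prox_h(x^\pi)$ are equal to a single $b^0$. Thus $x^\pi-b^0\in\partial h(b^0)$ for every $\pi$. The subdifferential is convex, so averaging gives $x-b^0\in\partial h(b^0)$. Hence $\prox_h(x)=b^0$ and $\hS_h(x)\subset A$.

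Finally, apply \eqref{box} with $A=\emptyset$. Every $x$ with $\|x_i\|\le\Lambda^q_{i,\pi(i)}$ for all $i$ and some permutation $\pi$ belongs to $\partial h(0)$. The supremum of $\langle x,b\rangle$ over these $x$ is $J_{\Lambda^q}(b)$.
\end{proof}

\begin{corollary}
For any weights and any data, mSLOPE selects every group selected by gSLOPE with $\lambda^{max}$. If $m\ge2$, no convex penalty selects exactly $S^{BH}$ for all data.
\end{corollary}

\begin{proof}
If gSLOPE selects $r$ groups, then by Lemma \ref{lem:support}(i) each of them has $T_i>w_i\lambda^{max}_r\ge\Lambda^q_{ir}$. They are therefore selected by BH, and Theorem \ref{thm:max} applies. For the second claim take $T_i=m^{-1}\sum_r\Lambda^q_{ir}$. BH selects all groups, since $T_i>\Lambda^q_{im}$. The empty set covers $T$, so mSLOPE selects none, and neither does any $h$ from Theorem \ref{thm:max}.
\end{proof}

\subsection{The accuracy of estimation}

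Let $\Risk(\theta):=\E\|\hth-\theta\|^2$, which is the risk of estimating $X\beta$. It also bounds the risk for the group effects $\|X_{I_i}\beta_{I_i}\|$ considered in \cite{gSLOPE}. For a nonempty set $S$ of size $k$ define
\[
d:=\sum_{i\in S}l_i,\qquad \psi(S):=d+k\log\frac{em}k,\qquad \Psi(S):=d+\sum_{i\in S}Q_{l_i}(k/m)^2.
\]
Here $\psi$ gives the order of the risk and $\Psi$ its exact asymptotics. The next two theorems are proved in Appendix \ref{app:risk}.

\begin{theorem}\label{thm:risk}
For every admissible $\Lambda\ge\Lambda^q$ and every $\theta$,
\begin{equation}\label{riskbound}
\Risk(\theta)\le d+\max_\pi\sum_{i\in S}\Lambda_{i,\pi(i)}^2+\frac{k+1}{(1-q)^3},
\end{equation}
where $\pi$ runs over the bijections from $S$ onto $[k]$. In particular, mSLOPE satisfies $\Risk(\theta)\le C_q\psi(S)$ for all $m$, all ranks and all $\theta\ne0$.
\end{theorem}

Let $\Theta(S)$ be the set of vectors which, for every $l$, have no more nonzero blocks of rank $l$ than $S$ has groups of that rank. Let $m_*:=\min_{i\in S}|\{j:l_j=l_i\}|$, and let $\Risk_h$ be the risk of $\prox_h(\y)$.

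\begin{theorem}\label{thm:minimax}
Consider a sequence of problems with arbitrary ranks, in which $k\ge1$, $k/m\to0$ and $\log(m_*/k)\sim\log(m/k)$. Then mSLOPE satisfies
\[
\sup_{\theta\in\Theta(S)}\Risk(\theta)\ \sim\ \Psi(S)\ \sim\ \inf_h\sup_{\theta\in\Theta(S)}\Risk_h(\theta).
\]
The infimum is over all closed proper convex functions $h$, which may depend on $\Theta(S)$.
\end{theorem}

The condition on $m_*$ says that no relevant rank is too rare, and it is used only for the lower bound. It holds, for example, if each rank is shared by a fixed fraction of the groups.

Under these assumptions the minimax risk over all estimators is at least $d$. It is also at least $(2-o(1))k\log(m/k)$. To see this, apply to each rank separately the fact that $k'$-sparse normal means in dimension $m'$ have minimax risk $(2+o(1))k'\log(m'/k')$ as $k'/m'\to0$ (see \cite{DJ,SC}). So mSLOPE has the optimal order among all estimators. It also has the optimal constant when $d=o(k\log(m/k))$, since then $\Psi(S)\sim2k\log(m/k)$.

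\subsection{The price of using weights}

We now ask how well gSLOPE can do when both $w$ and $\lambda$ are chosen freely. Let
\[
\rho(w,\lambda):=\sup_{\theta\ne0}\frac{\Risk(\theta)}{\psi(S)},\qquad L:=\max_il_i,\qquad H:=\min\{L,\log(em)\},
\]
where $\Risk$ is the risk of gSLOPE. For mSLOPE the corresponding supremum is at most $C_q$. We call a design \emph{two-sized} if half of its groups have rank $1$ and half have rank $L$.

\begin{theorem}\label{thm:price}
For any ranks there are $w$ and $\lambda\ge\lambda^{max}$ with $\rho(w,\lambda)\le C_q\sqrt H$. When $L\le\log(em)$, one may take $w_i=l_i^{1/4}$. Conversely, if the design is two-sized and $H$ exceeds an absolute constant, then $\rho(w,\lambda)\ge\sqrt H/20$ for all $w$ and $\lambda$.
\end{theorem}

The loss is more severe for selection. Define the power as $\E|\hS\cap S|/k$. The rule which ignores the data, and selects all groups with probability $q$ and none otherwise, has $gFDR\le q$ and power $q$.

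\begin{theorem}\label{thm:power}
Consider a sequence of two-sized designs with $H\to\infty$. Let $w,\lambda$ be any parameters for which gSLOPE has $gFDR\le q$ for all $\beta$. Let $\omega\to\infty$ with $\omega=o(\sqrt H)$. Then there are nonzero signals, with $\|\theta_i\|^2=\omega\,\psi(S)/k$ for all $i\in S$, for which the power of gSLOPE is at most $q+o(1)$ and the power of mSLOPE tends to one.
\end{theorem}

Both theorems are proved in Appendix \ref{app:weights}, and they have a common cause. As $r$ runs from $1$ to $m$, the right threshold for a single predictor falls by a factor of order $\sqrt{\log m}$. For a group of rank at least $\log m$ it falls only by a bounded factor. Under gSLOPE all thresholds must fall by the same factor.

\subsection{Unknown $\sigma$ and independent groups}\label{sec:ext}

The matrix $\Lambda$ can hold the quantiles of other distributions. This gives an exact result for orthogonal analysis of variance with factors having different numbers of levels.

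\begin{proposition}
Let the groups be orthogonal and $\nu=n-\widetilde p\ge1$. Put $\widehat\sigma^2=RSS/\nu$, where $RSS$ is the residual sum of squares of the full model. Use \eqref{mSLOPE} with $\widehat\sigma$ in place of $\sigma$, and with $\Lambda_{ir}^2/l_i$ equal to the upper $(qr/m)$-quantile of the $F_{l_i,\nu}$ distribution. Then $gFDR\le qm_0/m$.
\end{proposition}

\begin{proof}
By homogeneity, Lemma \ref{lem:support} applies with $T_j=\|\y_j\|/\widehat\sigma$. For $i\notin S$, the statistic $T_i$ is independent of the collection formed by $W=RSS+\|\y_i\|^2$ and all $\y_j$ with $j\ne i$. Condition on this collection. Since $\widehat\sigma^2=W/(\nu+T_i^2)$, every $T_j$ is a nondecreasing function of $T_i$. Hence $R$ is nonincreasing in the p-value of the $i$th $F$-test, and the proof of the upper bound in \eqref{fdr} applies without change.
\end{proof}

The estimation bound survives when orthogonality is replaced by independence. For single predictors this is a result of Su and Cand\`es \cite{SC}. The proof is in Appendix \ref{app:gauss}.

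\begin{theorem}\label{thm:gauss}
Let $X_{I_1},\ldots,X_{I_m}$ and $z$ be independent. Let the rows of $X_{I_i}$ be i.i.d.\ centered Gaussian vectors with an arbitrary covariance matrix of rank $l_i$. Assume that $k\ge1$, $k/m\to0$ and $\Psi(S)+L=o(n)$, and fix $a>1$. Then every solution of \eqref{mSLOPE} with $\Lambda=a\Lambda^q$ satisfies
\[
\|U\hth-X\beta\|^2\le\big(a^2+o_P(1)\big)\,\sigma^2\Psi(S),
\]
uniformly over $\beta$ whose set of relevant groups is $S$.
\end{theorem}

\section{Discussion}

The weights of gSLOPE amount to a rank one approximation of the matrix of BH thresholds. Convexity does not require this approximation. Without it, the conservativeness caused by unequal sizes disappears, and the resulting penalty cannot be improved by a convex penalty which stays within the BH discoveries. Theorem \ref{thm:max} says nothing about methods which go beyond BH, for instance by estimating $m_0$.

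The cost is computational, since the proximal step is a quadratic program and no longer a sorting pass. By Lemma \ref{lem:support}(ii), the program may be restricted to any covering set, such as the set selected by BH. There is also a cheap substitute, $\Lambda_{ir}=\sqrt{l_i}+\sqrt{2\log(m/(qr))}$. This matrix dominates $\Lambda^q$, so it controls gFDR, conservatively, and has risk at most $C_q\psi(S)$. Its proximal step is that of SLOPE applied to the numbers $(T_i-\sqrt{l_i})_+$. An equally fast algorithm for $\Lambda^q$ would be useful.

Our gFDR results concern orthogonal groups only, and Theorem \ref{thm:gauss} makes no claim about false discoveries. The separation from gSLOPE grows slowly with $m$ and $L$, and we have not studied the size of the gain on real data.

\begin{thebibliography}{99}\small
\bibitem{Bellec} Bellec P.~C. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.
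\bibitem{BLT} Bellec P.~C., Lecu\'e G. and Tsybakov A.~B. Slope meets Lasso: improved oracle bounds and optimality. \emph{Ann. Statist.}, 46:3603--3642, 2018.
\bibitem{BH} Benjamini Y. and Hochberg Y. Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. Roy. Statist. Soc. B}, 57:289--300, 1995.
\bibitem{BR} Blanchard G. and Roquain E. Two simple sufficient conditions for FDR control. \emph{Electron. J. Statist.}, 2:963--992, 2008.
\bibitem{SLOPE2} Bogdan M., van den Berg E., Sabatti C., Su W. and Cand\`es E.~J. SLOPE -- adaptive variable selection via convex optimization. \emph{Ann. Appl. Statist.}, 9:1103--1140, 2015.
\bibitem{SLOPE1} Bogdan M., van den Berg E., Su W. and Cand\`es E.~J. Statistical estimation and testing via the sorted $\ell_1$ norm. arXiv:1310.1969, 2013.
\bibitem{BLM} Boucheron S., Lugosi G. and Massart P. \emph{Concentration Inequalities}. Oxford University Press, 2013.
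\bibitem{gSLOPE} Brzyski D., Gossmann A., Su W. and Bogdan M. Group SLOPE -- adaptive selection of groups of predictors. arXiv:1610.04960, 2016.
\bibitem{DS} Davidson K.~R. and Szarek S.~J. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 317--366, 2001.
\bibitem{DJ} Donoho D.~L. and Johnstone I.~M. Minimax risk over $\ell_p$-balls for $\ell_q$-error. \emph{Probab. Theory Related Fields}, 99:277--303, 1994.
\bibitem{FE1} Feser F. and Evangelou M. Sparse-group SLOPE: adaptive bi-level selection with FDR-control. arXiv:2305.09467, 2023.
\bibitem{FE2} Feser F. and Evangelou M. Model selection for SLOPE models: a Bayesian perspective. arXiv:2606.08819, 2026.
\bibitem{Gordon} Gordon Y. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Lecture Notes in Math.}, 1317:84--106, 1988.
\bibitem{LPTG} Lounici K., Pontil M., van de Geer S. and Tsybakov A.~B. Oracle inequalities and optimal inference under group sparsity. \emph{Ann. Statist.}, 39:2164--2204, 2011.
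\bibitem{OH} Oymak S. and Hassibi B. Sharp MSE bounds for proximal denoising. \emph{Found. Comput. Math.}, 16:965--1029, 2016.
\bibitem{STS} Storey J.~D., Taylor J.~E. and Siegmund D. Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{J. Roy. Statist. Soc. B}, 66:187--205, 2004.
\bibitem{SC} Su W. and Cand\`es E.~J. SLOPE is adaptive to unknown sparsity and asymptotically minimax. \emph{Ann. Statist.}, 44:1038--1068, 2016.
\bibitem{YL} Yuan M. and Lin Y. Model selection and estimation in regression with grouped variables. \emph{J. Roy. Statist. Soc. B}, 68:49--67, 2006.
\bibitem{Zhang} Zhang X., Liang J., Liu X., Chen H. and Song B. Beyond false discovery rate: a stepdown group SLOPE approach for grouped variable selection. arXiv:2603.00955, 2026.
\end{thebibliography}

\appendix

\section{The support of the proximal operator}\label{app:support}

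\begin{proof}[Proof of Lemma \ref{lem:support}]
(i) Optimality gives $x-\hth\in\partial J_\Lambda(\hth)$. The subdifferential of a finite maximum of finite convex functions is the convex hull of the subdifferentials of the active ones. So there is a random permutation $\pi$, concentrated on the permutations attaining $J_\Lambda(\hth)$, such that $x-\hth$ is a subgradient at $\hth$ of $b\mapsto\sum_i\gamma_i\|b_i\|$. Hence $\hth$ is the block soft thresholding of $x$ at the levels $\gamma_i$.

Suppose that some value of $\pi$ has $\pi(j)<\pi(i)$ with $i\in\hS$ and $j\notin\hS$. Exchanging these two positions cannot increase the sum in \eqref{J}, so $\Lambda_{i,\pi(j)}=\Lambda_{i,\pi(i)}$. By admissibility the two columns coincide. The exchange therefore changes neither the sum nor $\gamma$. After finitely many exchanges $\pi$ maps $\hS$ onto $[R]$. Since the rows of $\Lambda$ are nonincreasing, $T_i>\gamma_i\ge\Lambda_{i,R}$ on $\hS$, and $T_i\le\gamma_i\le\Lambda_{i,R+1}$ outside $\hS$.

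(ii) The restriction of $\pi$ to $\hS^c$ shows that $\hS$ covers $T$. Let $A$ be any set covering $T$, and let $b$ be any vector. As the rows are nonincreasing, $J_\Lambda(b_A)$ is attained by a permutation which maps $A$ onto $[|A|]$. Completing this map by any $\pi\in\Pi_A$ gives
\begin{equation}\label{decomp}
J_\Lambda(b)\ge J_\Lambda(b_A)+\sum_{i\notin A}\Lambda_{i,\pi(i)}\|b_i\|.
\end{equation}
Averaging over the $\pi$ of \eqref{cover}, we get $J_\Lambda(b)\ge J_\Lambda(b_A)+\langle x,b_{A^c}\rangle$. The objective $F(b)=\frac12\|x-b\|^2+J_\Lambda(b)$ thus satisfies $F(b)\ge F(b_A)+\frac12\|b_{A^c}\|^2$. Its minimizer is therefore supported in $A$.

(iii) If $T\le T'$ coordinatewise, then every set covering $T'$ covers $T$. Now apply (ii).
\end{proof}

\section{Risk bounds}\label{app:risk}

\subsection{Two auxiliary lemmas}

\begin{lemma}\label{lem:chi}
For every $l\ge1$ and $0<u\le v<1$:
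\begin{itemize}
\item[(a)] $Q_1(u)\le Q_l(u)\le\sqrt l+\sqrt{2\log(1/u)}$;
\item[(b)] $Q_l(u)\le Q_l(v)+\sqrt{2\log(v/u)}$, if $v\le1/2$;
\item[(c)] $Q_l(v)\ge Q_l(u)\log v/\log u$;
\item[(d)] $\E(\chi_l-Q_l(u))_+^2\le u/(q(1-q))$, if $u\le q$.
\end{itemize}
\end{lemma}

\begin{proof}
We use the Gaussian concentration, isoperimetric and Poincar\'e inequalities (see \cite{BLM}). Part (a) follows from the stochastic ordering of the $\chi_l$ and from $\P(\chi_l>\sqrt l+t)\le e^{-t^2/2}$. Let $\bar\Phi$ be the standard normal tail. For $v\le1/2$, isoperimetry applied to a ball gives
\[
\P(\chi_l>Q_l(v)+t)\le\bar\Phi(\bar\Phi^{-1}(v)+t)\le ve^{-t^2/2},
\]
which is (b). The $\chi_l$ density is log-concave, and hence so is its tail. Thus $\phi(t)=Q_l(e^{-t})$ is increasing and concave with $\phi(0)=0$, which gives (c).

The left side of (d), divided by $u$, equals $\E\{\phi(t+\mathcal E)-\phi(t)\}^2$, where $t=\log(1/u)$ and $\mathcal E$ is standard exponential. By concavity this is nonincreasing in $t$, so it is enough to treat $u=q$. With an independent copy $\chi_l'$,
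\[
(1-q)\,\E(\chi_l-Q_l(q))_+^2\le\E(\chi_l-\chi_l')_+^2=\operatorname{Var}\chi_l\le1.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:noise}
Let $\xi\sim\mathcal N(0,\mathbf I_{\widetilde p})$ and $|S|=k$. Let $\pi_1\in\Pi_S$ arrange the groups outside $S$ in the increasing order of the p-values of the blocks $\xi_j$. Then
\[
\Delta^2:=\sum_{j\notin S}\big(\|\xi_j\|-\Lambda^q_{j,\pi_1(j)}\big)_+^2\qquad\text{satisfies}\qquad\E\Delta^2\le\frac{k+1}{(1-q)^3}.
\]
\end{lemma}

\begin{proof}
Assume $k<m$. Replace the p-values in $S$ by zeros, and let $N$ be the number of groups selected by BH. Its mean $\mu_k$ does not depend on the ranks, because the other p-values are independent and uniform. Let $N_j$ be the same count after $p_j$ is also replaced by zero. Then $N_j$ is independent of $\xi_j$ and has mean $\mu_{k+1}$. By the definition of BH, the group $j$ is selected if and only if $p_j<qN_j/m$, and in this case $N=N_j$. Hence
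\[
\mu_k=k+(m-k)\frac qm\mu_{k+1}\le k+q\mu_{k+1},\qquad\mu_m=m.
\]
It follows that $\mu_{k+1}\le\sum_{s\ge0}q^s(k+1+s)\le(k+1)/(1-q)^2$.

If the $j$th term of $\Delta^2$ is positive, then $p_j<q\pi_1(j)/m$. So $j$ is selected and $\pi_1(j)\le N=N_j$. The term is therefore always at most $(\|\xi_j\|-Q_{l_j}(qN_j/m))_+^2$. By Lemma \ref{lem:chi}(d), its mean is at most $\mu_{k+1}/(m(1-q))$. Summing over $j$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:risk}}

We bound the error by the distance from the noise to a subgradient, as in \cite{OH}. Choose a bijection $\pi_0:S\to[k]$ which attains $J_\Lambda(\theta)$, and put
\begin{equation}\label{g}
g_i:=\Lambda_{i,\pi_0(i)}\,\theta_i/\|\theta_i\|,\qquad i\in S.
\end{equation}
For $j\notin S$ let $g_j$ be the projection of $\xi_j$ on the centered ball of radius $\Lambda_{j,\pi_1(j)}$. Then $\langle g,b\rangle\le J_\Lambda(b)$ for all $b$, with equality at $b=\theta$. So $g\in\partial J_\Lambda(\theta)$, that is, $\prox_{J_\Lambda}(\theta+g)=\theta$. The proximal operator is nonexpansive, and hence
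\[
\|\hth-\theta\|^2\le\|\xi-g\|^2\le\|\xi_S-g_S\|^2+\Delta^2.
\]
As $g_S$ is deterministic, the first term has mean $d+\|g_S\|^2$. Lemma \ref{lem:noise} now gives \eqref{riskbound}. The last claim follows from Lemma \ref{lem:chi}(a) and from $\sum_{r\le k}\log(m/r)\le k\log(em/k)$. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}

Write $\Psi=\Psi(S)=d+\Sigma$. Note that $\Sigma/k\ge Q_1(k/m)^2\to\infty$. By Lemma \ref{lem:chi}(b), every bijection $\pi:S\to[k]$ satisfies
\begin{equation}\label{sumsq}
\Big(\sum_{i\in S}(\Lambda^q_{i,\pi(i)})^2\Big)^{1/2}\le\sqrt\Sigma+\Big(2\sum_{r\le k}\log\frac k{qr}\Big)^{1/2}\le\sqrt\Sigma+\sqrt{2k\log(e/q)}=(1+o(1))\sqrt\Sigma.
\end{equation}
The right side of \eqref{riskbound} depends on $S$ only through the ranks of its groups, and it increases with $S$. Hence $\sup_{\Theta(S)}\Risk\le(1+o(1))\Psi$.

For the lower bound we play the bias at large signals against the error under pure noise. These two effects were isolated by Bellec \cite{Bellec} for seminorm penalties. Fix $h$ and put $\bar\Risk=\sup_{\Theta(S)}\Risk_h$. We may assume that $\bar\Risk\le\Psi$. The map $\Gamma(x)=x-\prox_h(x)$ is monotone, because $\prox_h$ is nonexpansive.

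\emph{Step 1.} Let $B$ be any set containing as many groups of each rank as $S$. We claim that
\begin{equation}\label{bias}
\bar\Risk\ge d-1+\|\Gamma(x_0)_B\|^2\qquad\text{for every }x_0.
\end{equation}
Take a unit vector $e$ supported in $B$ with $\langle\Gamma(x_0),e\rangle=\|\Gamma(x_0)_B\|$. Let $\eta$ be standard Gaussian on the $(d-1)$-dimensional space of vectors supported in $B$ and orthogonal to $e$. Use the prior $\theta=te+s\eta$, which is concentrated on $\Theta(S)$, and put $x=\theta+\xi$. On that space the mean squared error of any estimator is at least the Bayes risk $(d-1)s^2/(1+s^2)$. The error of $\prox_h(x)$ along $e$ has mean $-\E\langle\Gamma(x),e\rangle$. Therefore
\[
\bar\Risk\ge(d-1)\frac{s^2}{1+s^2}+\big(\E\langle\Gamma(x),e\rangle\big)^2.
\]
Monotonicity of $\Gamma$ gives
\[
t\,\langle\Gamma(x)-\Gamma(x_0),e\rangle\ge-\|\Gamma(x)-\Gamma(x_0)\|\,\|s\eta+\xi-x_0\|.
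\]
The mean of the right side is bounded uniformly in $t$, since $\E\|\Gamma(x)\|^2\le2\bar\Risk+2\widetilde p$. Letting $t\to\infty$ and then $s\to\infty$ proves \eqref{bias}.

\emph{Step 2.} Choose integers $M\to\infty$ with $\log M=o(\log(m/k))$, and put $v=M^2k/m_*$. Then $v\ge k/m$ and $\log v\sim\log(k/m)$. For each rank $l$ occurring in $S$, say $k_l$ times, take the $Mk_l$ groups of that rank with the largest $\|\xi_j\|$, and draw $k_l$ of them uniformly at random. Let $B$ be the set of all groups drawn.

The $(Mk_l)$th smallest p-value among the groups of rank $l$ has mean at most $v/M$, so it is below $v$ with probability at least $1-1/M$. By Lemma \ref{lem:chi}(c),
\[
\E\|\xi_B\|^2\ge(1-1/M)\sum_{i\in S}Q_{l_i}(v)^2\ge(1-o(1))\Sigma.
\]
Given $\xi$, each group lies in $B$ with probability at most $1/M$. Thus $\E\|\prox_h(\xi)_B\|^2\le\Risk_h(0)/M\le\Psi/M$. Minkowski's inequality gives $\E\|\Gamma(\xi)_B\|^2\ge\Sigma-o(\Psi)$. Applying \eqref{bias} with $x_0=\xi$ and taking expectations, we obtain $\bar\Risk\ge(1-o(1))\Psi$, uniformly in $h$. \qed

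\section{Limitations of weights}\label{app:weights}

Put $\tau=\log(em)$, and note that
\begin{equation}\label{Ltau}
L\tau/H=\max\{L,\tau\}\ge(L+\tau)/2.
\end{equation}
In a two-sized design we call the groups of rank $1$ small, and the others large.

\begin{lemma}\label{lem:strong}
For gSLOPE and any set $S$ of size $k\ge1$,
\begin{align}
\rho(w,\lambda)\,\psi(S)&\ge\sum_{i\in S}\big(w_i^2\lambda_k^2/2-l_i\big),\label{on}\\
\rho(w,\lambda)\,\psi(S)&\ge\sum_{j\notin S}\E(\chi_{l_j}-w_j\lambda_k)_+^2,\label{off}\\
\sup_\beta gFDR&\ge\E\frac W{W+k},\qquad W:=|\{j\notin S:\|\xi_j\|>w_j\lambda_k\}|.\label{false}
\end{align}
\end{lemma}

\begin{proof}
Fix $\xi$ and a vector $\theta^0$ with support $S$. Take $\theta=t\theta^0$ and let $t\to\infty$. By Lemma \ref{lem:support}(i), $\|\hth_i\|\to\infty$ for $i\in S$, while $\|\hth_j\|\le\|\xi_j\|$ for $j\notin S$. For large $t$, every permutation attaining $J_\Lambda(\hth)$ therefore has $\lambda_{\pi(i)}\ge\lambda_k\ge\lambda_{\pi(j)}$ for $i\in S$ and $j\notin S$. Hence $\gamma_i\ge w_i\lambda_k$ and $\gamma_j\le w_j\lambda_k$, so that
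\[
\|\hth_i-\theta_i\|\ge w_i\lambda_k-\|\xi_i\|,\qquad\|\hth_j\|\ge(\|\xi_j\|-w_j\lambda_k)_+.
\]
The first inequality gives $\|\hth_i-\theta_i\|^2\ge w_i^2\lambda_k^2/2-\|\xi_i\|^2$. The second shows that there are at least $W$ false discoveries. All three claims follow from Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:price}]
\emph{Upper bound.} For $x\ge1$ let $f(x)=x/\sqrt{\min\{x,H\}}$. This function is increasing, with $f\ge1$ and $\sqrt Hf(x)\ge x$. If $1\le t\le\min\{x,H\}$, then $f(t)=\sqrt t$ and so $f(x)f(t)\le x$. Put $t_r=\log(em/r)$. Since $\min\{l_i,t_r\}\le H$, we get
\[
\max\{l_i,t_r\}\le\sqrt Hf(l_i)f(t_r)\le\sqrt H\max\{l_i,t_r\}.
\]
By Lemma \ref{lem:chi}(a), $(\Lambda^q_{ir})^2\le c\max\{l_i,t_r\}$ with $c=6+4\log(1/q)$. Take $w_i^2=f(l_i)$ and $\lambda_r^2=c\sqrt Hf(t_r)$. Then $w_i\lambda_r\ge\Lambda^q_{ir}$ and $w_i^2\lambda_r^2\le c\sqrt H(l_i+t_r)$. Theorem \ref{thm:risk} gives $\rho\le C_q\sqrt H$.

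\emph{Lower bound.} Let $\varepsilon=1/20$ and suppose that $\rho\le\varepsilon\sqrt H$. We take $H$ large, so $m$ and $L$ are large and $\varepsilon\sqrt H\ge1$.

At least $m/4$ small groups have $w_i\lambda_1\ge\sqrt\tau$. Otherwise \eqref{off}, applied to a single small group, would give
\[
\rho(1+\tau)\ge(m/4-1)\,\E(\chi_1-\sqrt\tau)_+^2=m^{1/2-o(1)},
\]
which is impossible because $\rho\le\sqrt\tau$. Let $S$ consist of $k=\lfloor m/4\rfloor$ such groups. Then $\psi(S)\le4k$, and \eqref{on} yields
\[
\tau\lambda_k^2/\lambda_1^2\le8\rho+2\le10\varepsilon\sqrt H.
\]
For any large group $j$, inequality \eqref{on} applied to $\{j\}$, together with \eqref{Ltau}, yields
\[
w_j^2\lambda_1^2\le4\varepsilon\sqrt H(L+\tau)\le8\varepsilon L\tau/\sqrt H.
\]
Multiplying these bounds, we get $w_j^2\lambda_k^2\le80\varepsilon^2L<L/4$. Now \eqref{off}, applied to $S$, gives
\[
m\rho\ge\tfrac m2\,\E\big(\chi_L-\sqrt L/2\big)_+^2\ge mL/10.
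\]
Since $L\ge H$, this contradicts $\rho\le\varepsilon\sqrt H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
For a signal of the stated form, each missed relevant group adds $\omega\psi(S)/k$ to the loss. By Theorem \ref{thm:risk}, the power of mSLOPE is at least $1-C_q/\omega\to1$.

We turn to gSLOPE. Let $r_1=\lceil\tau\rceil$ and $r_2=\lfloor(1-q)m/4\rfloor$. Control of gFDR has two consequences for large $H$.

First, at least $m/4$ small groups have $w_i\lambda_{r_1}\ge\sqrt\tau$. If not, apply \eqref{false} to a set of $r_1$ large groups. Then $W$ dominates a binomial variable with mean $m^{1/2-o(1)}$, and we would get $q\ge1-o(1)$.

Second, some large group $j$ has $w_j\lambda_{r_2}>\sqrt L/2$. If not, apply \eqref{false} to a set of $r_2$ small groups. Then $W/m\ge1/2-o_P(1)$, and we would get $q\ge2/(3-q)-o(1)$, which is false for $q<1$.

We next find a set $S$ and an index $r$ such that
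\begin{equation}\label{target}
k=o(r)\qquad\text{and}\qquad\omega\psi(S)/k+l_i=o(w_i^2\lambda_r^2)\quad\text{uniformly in }i\in S.
\end{equation}
Suppose that $\lambda_{r_2}^2/\lambda_{r_1}^2\ge\sqrt H/\tau$. Then the small groups found above have $w_i^2\lambda_{r_2}^2\ge\sqrt H$. Take $r=r_2$ and let $S$ consist of $k$ of them, where $k/m\to0$ so slowly that $\omega\log(em/k)=o(\sqrt H)$. In the opposite case, by \eqref{Ltau},
\[
w_j^2\lambda_{r_1}^2>\frac{L\tau}{4\sqrt H}\ge\frac{\sqrt H(L+\tau)}8,
\]
and we take $r=r_1$ and $S=\{j\}$. In both cases \eqref{target} holds.

The left side of the second relation in \eqref{target} equals $\E T_i^2$. Hence $\P(T_i>w_i\lambda_r)\to0$ uniformly in $i\in S$. By Lemma \ref{lem:support}(i), a group with $T_i\le w_i\lambda_r$ can be selected only if $R>r$. On that event the false discovery proportion exceeds $1-k/r$, so $\P(R>r)\le q/(1-k/r)$. The power is therefore at most $q+o(1)$.
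\end{proof}

\section{Independent Gaussian groups}\label{app:gauss}

We use two known facts about a matrix $Z$ with $n$ rows and i.i.d.\ $\mathcal N(0,1/n)$ entries.
\begin{itemize}
\item If $Z$ has $l\le n$ columns, its singular values are within $(\sqrt l+t)/\sqrt n$ of one with probability at least $1-2e^{-t^2/2}$ \cite{DS}.
\item Let $\mathcal T$ be a closed subset of the unit sphere, with Gaussian width $\mathsf w=\E\sup_{v\in\mathcal T}\langle G,v\rangle$ for a standard Gaussian vector $G$. Then $\sqrt n\min_{v\in\mathcal T}\|Zv\|\ge\sqrt{n-1}-\mathsf w-t$ with probability at least $1-e^{-t^2/2}$ \cite{Gordon}.
\end{itemize}
The reduction to a cone below follows the pattern of \cite{BLT}.

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Let $\sigma=1$, $J=J_{\Lambda^q}$ and $\Psi=\Psi(S)$. Since $\Psi\ge kQ_1(k/m)^2\sim2k\log(m/k)$, we have $k=o(\Psi)$ and $\log m=O(\Psi)=o(n)$.

Write $X_{I_i}=Z_iB_i$, where $Z_i$ is an $n\times l_i$ matrix with i.i.d.\ $\mathcal N(0,1/n)$ entries and $B_i$ is deterministic of full row rank. In the polar decomposition $Z_i=U_iP_i$, the frame $U_i$ is uniformly distributed and independent of $P_i$. Hence $\theta_i=P_iB_i\beta_{I_i}$ defines a vector $\theta$ independent of $(U,z)$. By the first fact and a union bound, $\max_i\|P_i-\mathbf I\|_{op}=o_P(1)$.

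Let $\xi=U^{\mathsf T}z$. Introduce further independent variables $\zeta_i\sim\chi_n$, and put $s_i=\|z\|/\zeta_i$ and $G_i=\xi_i/s_i$. Then $G$ is standard Gaussian and independent of $\theta$, and $\max_i|s_i-1|=o_P(1)$.

Let $\Delta$ be the quantity of Lemma \ref{lem:noise} computed from $G$. Let $g_S$ be given by \eqref{g} with $\Lambda=\Lambda^q$, and put $J^S(b)=\max_{\pi\in\Pi_S}\sum_{j\notin S}\Lambda^q_{j,\pi(j)}\|b_j\|$. The Cauchy-Schwarz inequality and \eqref{decomp} give, for every $b$,
\begin{equation}\label{two}
\sum_{j\notin S}\|G_j\|\|b_j\|\le J^S(b)+\Delta\|b\|,\qquad J(\theta+b)-J(\theta)\ge\langle g_S,b\rangle+J^S(b).
\end{equation}
Put $\delta=\hth-\theta$. The optimality condition $\xi-U^{\mathsf T}U\delta\in a\,\partial J(\hth)$ implies $\|U\delta\|^2\le\langle\xi,\delta\rangle-a\{J(\hth)-J(\theta)\}$. Fix $a'\in(1,a)$. On the event $\max_is_i\le a'$, whose probability tends to one, \eqref{two} yields
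\begin{equation}\label{basic}
\|U\delta\|^2+(a-a')J^S(\delta)\le D\|\delta\|,\qquad D:=\|\xi_S-ag_S\|+a'\Delta.
\end{equation}
Given $\theta$, the variable $\|G_S-ag_S\|$ has variance at most one. Its second moment is $d+a^2\|g_S\|^2\le(a^2+o(1))\Psi$, by \eqref{sumsq}. Moreover $\|\xi_S-G_S\|=o_P(\sqrt d)$ and $\Delta=O_P(\sqrt k)$. Hence $D\le(a+o_P(1))\sqrt\Psi$.

Let $v_i=P_i^{-1}\delta_i$ and $Z=[Z_1,\ldots,Z_m]$. Then $U\delta=Zv$, and $\|v_i\|=(1+o_P(1))\|\delta_i\|$ uniformly in $i$. By \eqref{basic}, with probability tending to one $v$ lies in the deterministic cone
\[
\mathcal C=\big\{b:\ J^S(b)\le c\sqrt\Psi\,\|b\|\big\},\qquad c=2a/(a-a').
\]
By the first inequality in \eqref{two}, the unit vectors of $\mathcal C$ have Gaussian width at most $\sqrt d+c\sqrt\Psi+\E\Delta=o(\sqrt n)$. The second fact therefore gives $\|\delta\|\le(1+o_P(1))\|U\delta\|$. Substituting this in \eqref{basic}, we conclude that $\|U\delta\|\le(1+o_P(1))D\le(a+o_P(1))\sqrt\Psi$. All these bounds depend on $\beta$ only through $S$.
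\end{proof}

\end{document}
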